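\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}

\title{Can a Transformer Filter and Control Without Recurrence?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{\widehat{x}^{\star}}

\begin{document}
\maketitle

\begin{abstract}
Goel and Bartlett showed that a Transformer whose estimates are fed back as tokens approximates the Kalman Filter and the LQG controller uniformly in time. We determine what survives when the Transformer reads only the observations and attends to their whole history. Apart from a degenerate case, it can approximate the Kalman Filter in mean square if and only if the system is \emph{not} stable. On a stable system, no Transformer beats the best memoryless predictor in the long run. A controller therefore destroys its own memory by keeping the state small. We prove that, unless the LQG controller is memoryless, every nearly optimal Transformer controller makes the state heavy-tailed. We also give a controllable and observable plant on which every Transformer suffers polynomially growing excursions. Conversely, on every controllable and observable plant, two attention layers come arbitrarily close to the optimal cost, with excursions of arbitrarily small polynomial order, by occasionally kicking the plant on purpose. The lower bounds allow any depth, sinusoidal and rotary encodings, and logarithmic logit scaling. The constructions use no positional encoding.
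\end{abstract}

\section{Introduction}
A Transformer used for filtering or control must work over an unbounded horizon with one set of weights. Goel and Bartlett \cite{goel} proved that this is possible. Their Transformer Filter stays $\varepsilon$-close to the Kalman Filter forever, needs no positional encoding, and yields a controller which tracks the Linear-Quadratic-Gaussian (LQG) controller. However, each of its tokens contains the previous state estimate, so the memory of the filter is carried by a recurrence outside the attention block. In this paper we ask whether the recurrence can be removed. The observations determine the Kalman estimate, and a causal Transformer can attend to all of them. Is that enough?

Earlier work does not settle the question. Other filtering constructions \cite{akram, horvath} treat a finite horizon. The observation-only controllers of \cite{alsunni} use a short window with learned position vectors, and are evaluated empirically. On the negative side, a line of work beginning with Hahn \cite{hahn} shows that individual tokens lose their influence in long contexts \cite{velickovic, pasten, xiang}. These results assume compact embeddings or bounded logits, which excludes unnormalized Gaussian observations and length-dependent scaling. The closest result is due to Xu and Fang \cite{xu}, who show that a deep Transformer converges to a function of its current token. They assume that the input and every hidden layer are stationary, elliptical, sub-Gaussian and mixing, and that the queries are bounded. Such assumptions are unavailable in a feedback loop, where the Transformer shapes its own input. We will see that a Transformer can use this freedom to escape their conclusion.

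\subsection{Key contributions}
We show that the answer is governed by the growth of the observations. Our first tool is a deterministic inequality: on any input of subpolynomial growth, the tokens just before the current one can be deleted at almost all times with negligible effect (Theorem \ref{forget}). Our second tool is a converse: on inputs of polynomial growth, two attention layers can use the largest observation so far as an inverse temperature, and so retrieve recent tokens (Theorem \ref{recall}).

For filtering this gives a dichotomy (Theorem \ref{filter}). If the system is marginally stable or unstable, $O(\log(1/\varepsilon))$ heads achieve mean-square error $\varepsilon$ at all times. If it is stable, we find the smallest achievable long-run error exactly, and it is that of a memoryless predictor. This reverses the usual picture, in which non-ergodic systems are the harder ones to predict \cite{ziemann}.

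Our main results concern control. A Transformer which keeps all time-averaged moments of the state finite pays a fixed excess cost, whatever its size, unless the LQG controller is memoryless (Theorem \ref{gap}). On an explicit three-dimensional plant, no Transformer keeps all these moments finite (Theorem \ref{escape}). Neither obstruction can be pushed to a fixed moment or a fixed growth exponent: for every plant and all $\varepsilon, \theta, q$, we construct an $\varepsilon$-optimal Transformer with finite time-averaged $q$-th moment and $\|x_t\| = O(t^{\theta})$ (Theorem \ref{kick}).

These are asymptotic statements about representation. The constructions use exact arithmetic and unnormalized gated MLPs, and their accuracy is measured in expectation, whereas that of \cite{goel} is pathwise. The lower bounds do not apply to architectures with built-in locality, such as sliding windows or the unbounded biases of ALiBi \cite{press}.

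\section{Preliminaries}
\subsection{Filtering and Control}
For $t \geq 1$ we consider the system
$$x_{t+1} = Ax_t + Bu_t + w_t, \qquad y_t = Cx_t + v_t,$$
with $x_t \in \mathbb{R}^n$ and $y_t \in \mathbb{R}^p$. The disturbances $w_t \sim \mathcal N(0,W)$ and $v_t \sim \mathcal N(0,V)$ are independent, with $W, V \succ 0$. The pair $(A,C)$ is observable. In the filtering problem $u_t = 0$. In the control problem $(A,B)$ is controllable, $u_t$ is a function of $y_1, \ldots, y_{t-1}$, and the cost is
$$J = \limsup_{T \to \infty} \frac1T \sum_{t=1}^T \E\left[x_t^\top Q x_t + u_t^\top R u_t\right], \qquad Q, R \succ 0.$$
Let $\Sigma$ and $P$ be the stabilizing solutions of the filtering and control Riccati equations, and let $L$ and $K$ be the corresponding gains. We draw $x_1 \sim \mathcal N(0,\Sigma)$ independently of the disturbances, so that the Kalman Filter is time-invariant:
\begin{equation}\label{kalman}
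\xs_1 = 0, \qquad \xs_{t+1} = A\xs_t + Bu_t + Le_t, \qquad e_t = y_t - C\xs_t.
\end{equation}
This filter is always driven by the inputs and observations of the system at hand. The LQG controller $u_t = K\xs_t$ attains the optimal cost $J^\star$.

A matrix is \emph{stable} if its spectral radius is less than 1. We write $\mathcal G_t$ for the $\sigma$-field generated by $x_1$ and $\{w_i, v_i\}_{i \leq t}$. The letter $c$ denotes positive constants which may change at each appearance and never depend on time or on the sample path. We use three standard facts; see \cite{anderson}, and \cite[equations (28)--(29)]{alsunni} for the second.

\begin{fact}\label{innov}
The matrices $A - LC$ and $A + BK$ are stable. Under any controller, $x_t - \xs_t \sim \mathcal N(0,\Sigma)$ and $e_t \sim \mathcal N(0, C\Sigma C^\top + V)$, and both are independent of $y_1, \ldots, y_{t-1}$.
\end{fact}

\begin{fact}\label{square}
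Let $\Psi = R + B^\top PB$ and $d_t = u_t - K\xs_t$. Under any controller with square-integrable inputs,
$$\sum_{t=1}^T \E\left[x_t^\top Q x_t + u_t^\top R u_t\right] = TJ^\star + \sum_{t=1}^T \E\, d_t^\top \Psi d_t + \E\, x_1^\top P x_1 - \E\, x_{T+1}^\top P x_{T+1}.$$
\end{fact}

\begin{fact}\label{deadbeat}
Let $\mathcal O$ be the observability matrix, and for $t > n$ set $\bar x_t = A^n \mathcal O^{\dagger}[y_{t-n}; \ldots; y_{t-1}]$. If $u_{t-n} = \cdots = u_{t-1} = 0$, then $\bar x_t - x_t$ is a fixed linear function of the disturbances at times $t-n, \ldots, t-1$.
\end{fact}

\subsection{Transformers and Softmax Self-Attention}
Position $0$ holds a fixed start token, and position $t \geq 1$ holds an embedding $\phi_t(y_t)$. A layer maps tokens $h_0, h_1, \ldots$ to
$$h_t' = f_t\Big(h_t, \sum_{i=0}^t \alpha_{i,t} h_i\Big), \qquad \alpha_{i,t} = \frac{\exp(\mathsf q_t(h_t)^\top \mathsf k_i(h_i) + b_{i,t})}{\sum_{j=0}^t \exp(\mathsf q_t(h_t)^\top \mathsf k_j(h_j) + b_{j,t})}.$$
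A layer may have several heads, in which case $f_t$ receives all of their outputs. A \emph{Transformer} consists of finitely many layers of fixed finite dimensions, each with its own maps. We assume that $|b_{i,t}| \leq \bar b$ for a constant $\bar b$, and that each family $g_t \in \{\phi_t, \mathsf q_t, \mathsf k_t, f_t\}$ satisfies
\begin{equation}\label{tame}
\|g_t(0)\| \leq c_t, \qquad \|g_t(h) - g_t(h')\| \leq c_t (1 + \|h\| + \|h'\|)^r \|h - h'\|
\end{equation}
for a constant $r$ and a nondecreasing sequence $c_t = t^{o(1)}$. This covers the quadratic embedding of \cite{goel}, residual connections, ReLU, GELU and gated MLPs, and layer normalization with a positive regularizer. It also covers bounded additive positional encodings, rotary encodings \cite{su}, and multiplication of the logits by $\log t$ \cite{chiang, nakanishi}.

We write $F_t$ for the final token at position $t$. A Transformer filter predicts $\widehat x_{t+1} = F_t$, and a Transformer controller plays $u_{t+1} = F_t$. Outputs are never appended to the tokens.

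Our constructions lie in a much smaller class. A Transformer is \emph{plain} if no map depends on position, $b_{i,t} = 0$, queries and keys are linear, and the embedding and MLP blocks are compositions of ReGLU layers \cite{shazeer},
$$h \mapsto W_3\big(\mathrm{ReLU}(W_1 h + b_1) \odot (W_2 h + b_2)\big) + b_3.$$
Such networks compute polynomials exactly. They also compute continuous piecewise linear functions of one variable with finitely many pieces, such as $\mathrm{clip}(a) = \min(1, \max(0,a))$.

\section{Recalling Recent Tokens via Softmax Self-Attention}
For $0 \leq s < t$, let $F_{s,t}$ be the output at position $t$ when positions $s+1, \ldots, t-1$ are masked in every layer. It is a function of $y_1, \ldots, y_s$ and $y_t$ alone. We first show that this masking rarely matters unless the inputs are large. The usual dilution bound on an attention weight is exponential in the size of the logits. We obtain a polynomial bound on average by grouping similar keys and applying the harmonic-sum count familiar from regret analysis.

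\begin{theorem}\label{forget}
For every Transformer there are $\kappa \geq 1$ and a sequence $\Xi_T = T^{o(1)}$ with the following property. For all $T, H, Y \geq 1$ and all inputs with $\max_{t \leq T} \|y_t\| \leq Y$,
$$\sum_{t=1}^T \ \max_{\max(0,t-H) \leq s < t} \|F_t - F_{s,t}\|^2 \leq H\, \Xi_T\, Y^{\kappa}.$$
\end{theorem}

\begin{proof}
Call a quantity \emph{moderate} if it has a bound of the form $T^{o(1)} Y^{O(1)}$ depending only on the Transformer. By running heads one after another and storing their outputs in extra coordinates, we may assume that there are $D$ layers with one head each. Attention outputs are convex combinations of tokens. Hence (\ref{tame}) and induction on the layers give a moderate $\Lambda \geq 1$ such that all tokens, queries and keys up to time $T$, masked or not, have norm at most $\Lambda$, and all maps are $\Lambda$-Lipschitz on the arguments which occur.

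Fix a layer of the unmasked computation, with keys in $\mathbb{R}^d$. Partition $[-\Lambda,\Lambda]^d$ into $\lceil 2\sqrt d \Lambda^2 \rceil^d$ cells of diameter at most $1/\Lambda$. Let $n_i$ count the positions $j \leq i$ whose key is in the same cell as the key of $i$. For any query at a time $t \in [i,T]$, the logits of these $n_i$ positions are within $1 + 2\bar b$ of the logit of $i$. Therefore
$$\alpha_{i,t} \leq e^{1+2\bar b}/n_i.$$
Each cell contributes at most $1 + \log(T+1)$ to $\sum_{i \leq T} 1/n_i$, and the number of cells is moderate. Summing over layers, we obtain numbers $\omega_i$ such that $\alpha_{i,t} \leq \omega_i$ in every layer and $\sum_{i \leq T} \omega_i$ is moderate.

Now fix $s < t \leq T$ and set $\eta = \sum_{s<i<t} \omega_i$. Masking does not affect positions $0, \ldots, s$. Let $\epsilon_\ell$ be the distance between the masked and unmasked tokens at position $t$ after layer $\ell$, so that $\epsilon_0 = 0$. We pass from the unmasked attention output of layer $\ell$ to the masked one in two steps. Deleting positions $s+1, \ldots, t-1$ and renormalizing moves it by at most $2\Lambda\eta$. Replacing the token at position $t$ then changes each logit by at most $2\Lambda^2 \epsilon_{\ell-1}$, and one value by $\epsilon_{\ell-1}$. Since softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, this moves the output by at most $(4\Lambda^3 + 1)\epsilon_{\ell-1}$. Applying $f_t$ gives
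$$\epsilon_\ell \leq 6\Lambda^4(\epsilon_{\ell-1} + \eta), \qquad \text{and so} \qquad \epsilon_D \leq (12\Lambda^4)^D \eta.$$
As $\epsilon_D \leq 2\Lambda$, we get $\|F_t - F_{s,t}\|^2 \leq 2\Lambda(12\Lambda^4)^D \sum_{s<i<t}\omega_i$. When we maximize over $s$ and sum over $t$, each $\omega_i$ is counted at most $H$ times.
\end{proof}

We turn to the converse. Reading $1/(t+1)$ off a start token is an idea from \cite{kazemnejad}. Selecting positions through algebraic scores and a polynomially growing inverse temperature follows \cite{perez, yang}. Here the temperature must come from the data, and we need some guarantees even when it is inadequate. Given $\gamma \geq 1$ and an integer $N \geq 1$, set $y_0 = 0$ and
$$a_t = \gamma\|y_t\|^2, \quad M_t = \max_{i \leq t} a_i, \quad \tau_t = \frac{1}{t+1}, \quad \lambda_t = \log(t+1), \quad \mu_t = (N+1)(t+1)^{1/N}.$$

\begin{theorem}\label{recall}
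For each $H \geq 1$, a plain Transformer with two attention layers and $2H+3$ heads in total computes $\tau_t$, a number $\sigma_t \geq 1$, vectors $\widetilde y_{t,j}$, and numbers $g_{t,j}, g_t^{\square} \in [0,1]$, where $0 \leq j < H$. Write $z_t = \sigma_t^N$, and call $t$ \emph{sharp} if $z_t \geq t+1$. The following hold on every input.
\begin{enumerate}
\item[(a)] We have $M_t - \lambda_t \leq \sigma_t \leq 1 + 2M_t$. If $t$ is not sharp, then $M_t \leq \mu_t$.
\item[(b)] For fixed $y_1, \ldots, y_{t-1}$, the number $\sigma_t$ is a function of $a_t$ with derivative at least $1/2$.
\item[(c)] We have $\|\widetilde y_{t,j}\| \leq \sqrt{M_t/\gamma}$. If $t$ is sharp and $j \leq t$, then $\|\widetilde y_{t,j} - y_{t-j}\| \leq c\gamma^{-1/2}e^{-t}$ for an absolute constant $c$.
\item[(d)] If $t$ is sharp, then $g_{t,j} = \mathbf 1[t \equiv j \bmod H]$ and $g_t^\square = \mathbf 1[t+1 \text{ is a square}]$. If $t+1$ is a square and $z_t^2 \geq 2\lambda_t$, then $g_t^\square = 1$, whether or not $t$ is sharp.
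\end{enumerate}
\end{theorem}

\begin{proof}
Probability weights $\alpha_i \propto e^{-\beta E_i}$ on $\{0, \ldots, t\}$ have entropy at most $\lambda_t$, which gives
\begin{equation}\label{gibbs}
\min_i E_i \leq \sum_i \alpha_i E_i \leq \min_i E_i + \lambda_t/\beta.
\end{equation}
Use the start token $(1,1,0,0)$ and the embedding $\phi(y) = (1,0,y,\gamma\|y\|^2)$. In the first layer, a head with zero logits averages the second coordinate and returns $\tau_t$. A second head, with logits $a_i$, returns $\bar a_t = \sum_i \alpha_{i,t}a_i$. By (\ref{gibbs}), $M_t - \lambda_t \leq \bar a_t \leq M_t$. Set $\sigma_t = 1 + \bar a_t + a_t$. This gives (a), since $\lambda_t \leq N(t+1)^{1/N}$. For (b), note that $\alpha_{t,t} \leq e^{a_t - M_t} \leq e^{a_t - \bar a_t}$, and so
$$\partial \bar a_t/\partial a_t = \alpha_{t,t}(1 + a_t - \bar a_t) \geq -\max_{x \geq 1}\, (x-1)e^{-x} = -e^{-2}.$$

The second layer has one head for each of the following polynomials $\pi(\tau_i,\tau_t)$, where $0 \leq j < H$:
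\begin{align*}
\tau_i - \tau_t - j\tau_i\tau_t &= (t-i-j)\,\tau_i\tau_t, \\
\tau_i - H\tau_t + (H-1-j)\tau_i\tau_t &= (t-Hi-j)\,\tau_i\tau_t, \\
\tau_i^2 - \tau_t &= \big(t+1-(i+1)^2\big)\,\tau_i^2\tau_t.
\end{align*}
For $i \leq t$, each is either zero or at least $\tau_t^3$ in absolute value. The logit of the head is $-z_t^8\pi(\tau_i,\tau_t)^2$. This is the inner product of the key $(1,\tau_i,\ldots,\tau_i^4)$ with a query which is polynomial in $(\tau_t,\sigma_t)$, and the first MLP block computes both.

Let $\widetilde y_{t,j}$ be the average of the $y_i$ under the $j$-th head of the first kind. Its norm is at most $\sqrt{M_t/\gamma}$. If $t$ is sharp and $j \leq t$, the weight outside position $t-j$ is at most $te^{-z_t^2}$, and $M_t \leq \sigma_t + \lambda_t \leq 2z_t$. The error is then at most $2z_te^{-z_t^2}\sqrt{2z_t/\gamma} \leq c\gamma^{-1/2}e^{-t}$, proving (c).

A head of the second or third kind returns the averages of $\tau_i, \ldots, \tau_i^4$. From these the second MLP block computes the average $\psi$ of $\pi^2$, and then $\mathrm{clip}(2 - 2z_t^6\psi)$. These numbers are $g_{t,j}$ and $g_t^\square$. If $\pi$ vanishes at some $i \leq t$, then $\psi \leq \lambda_t/z_t^8$ by (\ref{gibbs}). The result is thus $1$ whenever $z_t^2 \geq 2\lambda_t$, and in particular at sharp times. If $\pi$ vanishes at no $i \leq t$ and $t$ is sharp, then $z_t^6\psi \geq 1$ and the result is $0$. This proves (d).
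\end{proof}

\section{Filtering}
The question for this section is:
\begin{center}
\textit{For which systems can a Transformer recover the Kalman estimate from the observations alone?}
\end{center}
If $(A-LC)L = 0$, then $\xs_{t+1} = Ly_t$ and there is nothing to remember. In every other case the answer depends only on the stability of $A$. For stable $A$, the error of the best memoryless linear predictor is
$$\mathcal E = \min_{\Gamma}\ \lim_{t\to\infty} \E\|\Gamma y_t - \xs_{t+1}\|^2.$$

\begin{theorem}\label{filter}
\emph{(i)} If $A$ is stable, then every Transformer satisfies
$$\liminf_{T\to\infty} \frac1T\sum_{t=1}^T \E\|\widehat x_t - \xs_t\|^2 \geq \mathcal E.$$
The bound is attained, and $\mathcal E > 0$ unless $(A-LC)L = 0$.

\emph{(ii)} If $A$ is not stable, then for each $\varepsilon \in (0,1/2)$ there is a plain Transformer with two attention layers and $O(\log(1/\varepsilon))$ heads such that $\E\|\widehat x_t - \xs_t\|^2 \leq \varepsilon$ for all $t \geq 1$.
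\end{theorem}

The transition is discontinuous. In the scalar system with $C = W = V = 1$, as $A \uparrow 1$, the error of the memoryless predictor of $x_{t+1}$ tends to $2$ and that of the Kalman Filter tends to $(1+\sqrt5)/2$. Their difference $\mathcal E$ tends to $(3-\sqrt5)/2$, yet at $A = 1$ the infimum over Transformers is zero.

\begin{proof}
(i) The observations are centered Gaussians with bounded covariances, so $\E \max_{t \leq T}(1+\|y_t\|)^\kappa = T^{o(1)}$. For fixed $H$, Theorem \ref{forget} gives
\begin{equation}\label{masked}
\frac1T\sum_{t=H}^T \E\|F_t - F_{t-H,t}\|^2 \to 0.
\end{equation}
By (\ref{kalman}), $\xs_{t+1}$ and $y_t$ differ by functions of $y_1, \ldots, y_{t-H}$ from
$$X_H = \sum_{j=0}^{H-1}A^jLe_{t-j} \qquad \text{and} \qquad Y_H = e_t + \sum_{j=1}^{H-1}CA^{j-1}Le_{t-j},$$
respectively. The pair $(X_H,Y_H)$ is independent of $y_1, \ldots, y_{t-H}$. Since $F_{t-H,t}$ depends only on these observations and $y_t$,
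$$\E\|F_{t-H,t} - \xs_{t+1}\|^2 \geq \operatorname{tr}\operatorname{Cov}(X_H \mid Y_H).$$
By (\ref{masked}) and the triangle inequality in $L^2$, the right-hand side bounds the limit inferior in the theorem. As $H \to \infty$, the Gaussian pair $(X_H,Y_H)$ converges to a pair $(X_\infty,Y_\infty)$ with the limiting law of $(\xs_{t+1},y_t)$, and $\operatorname{Cov}(Y_H) \succeq V$ throughout. The bound therefore tends to $\mathcal E$. The minimizing map $y \mapsto \Gamma y$ is a Transformer which attains it. If $\mathcal E = 0$, then $X_\infty = \Gamma Y_\infty$, and comparing the coefficients of $e_t$ and $e_{t-1}$ gives $\Gamma = L$ and $AL = LCL$.

(ii) We cannot simply truncate the Kalman Filter, because the observations grow. Instead we restart it from the estimate of Fact \ref{deadbeat}. For $t \geq k+n$, set
$$\xi_{t+1} = \sum_{j=0}^{k-1}(A-LC)^jLy_{t-j} + (A-LC)^k\,\bar x_{t+1-k},$$
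and for $t < k+n$ set $\xi_{t+1} = \xs_{t+1}$. In the first case $\xi_{t+1} - \xs_{t+1} = (A-LC)^k(\bar x_{t+1-k} - \xs_{t+1-k})$. By Facts \ref{innov} and \ref{deadbeat}, its mean square is at most $\varepsilon/4$ for some $k = O(\log(1/\varepsilon))$. With $H = k+n$ we can write $\xi_{t+1} = \sum_{j<H}\Gamma_{t,j}y_{t-j}$, where $\Gamma_{t,j} = 0$ for $j \geq t$. These coefficients are constant for $t \geq H$, so they are piecewise linear functions of $\tau_t$. Using Theorem \ref{recall} with $N = 3$, let the last MLP block output
$$\widehat x_{t+1} = \sum_{j<H}\Gamma_{t,j}\widetilde y_{t,j}.$$
By parts (a) and (c) of that theorem,
\begin{equation}\label{ferr}
\E\|\widehat x_{t+1} - \xi_{t+1}\|^2 \leq \frac c\gamma\big(1 + \mu_t\Pr[t \text{ is not sharp}]\big),
\end{equation}
where here and below $c$ does not depend on $\gamma$.

Projecting the dynamics on a left eigenvector of $A$ whose eigenvalue has modulus at least one shows that $\E\|x_t\|^2 \geq (t-1)\lambda_{\min}(W)$. By Fact \ref{deadbeat}, and by $V \succ 0$ for small $t$, some coordinate of one of $y_1, \ldots, y_t$ has variance at least $ct$. If $t$ is not sharp, this Gaussian variable is at most $\sqrt{\mu_t}$ in absolute value. Hence for $t \geq 1$,
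$$\mu_t\Pr[t \text{ is not sharp}] \leq c\mu_t^{3/2}t^{-1/2} \leq c.$$
A large $\gamma$ now makes (\ref{ferr}) at most $\varepsilon/4$ for all $t$, and the triangle inequality finishes the proof.
\end{proof}

\section{Control}
Theorem \ref{filter} puts a controller in a difficult position. It needs large observations in order to filter, but its task is to keep them small. The question becomes:
\begin{center}
\textit{Can a Transformer regulate a plant without losing the ability to estimate its state?}
\end{center}
We measure the tails of the state by
$$\mathcal M_q = \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\|x_t\|^q.$$
Every $\mathcal M_q$ is finite under the LQG controller, and hence under the recurrent controller of \cite{goel}. If $\mathcal M_q < \infty$ and $q\theta > 1$, then summing over dyadic blocks gives $\sum_t t^{-q\theta}\E\|x_t\|^q < \infty$. Thus
\begin{equation}\label{moment}
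\mathcal M_q < \infty \text{ for some } q > 1/\theta \quad \Longrightarrow \quad \|x_t\| = O(t^\theta) \text{ almost surely.}
\end{equation}
Set $G = A + BK - LC$. The LQG controller is $u_{t+1} = \sum_{j=0}^{t-1}KG^jLy_{t-j}$, and we say that it \emph{has memory} if $KG^jL \neq 0$ for some $j \geq 1$.

\begin{theorem}\label{gap}
Suppose that the LQG controller has memory. There is a $\Delta > 0$, depending only on the control problem, such that every Transformer controller satisfies
$$J \geq J^\star + \Delta \cdot \Pr\big[\|x_t\| = O(t^\theta)\big]$$
for some $\theta > 0$ depending on the Transformer. In particular, if $J < J^\star + \Delta$, then $\mathcal M_q = \infty$ for all $q > 1/\theta$.
\end{theorem}

This does not follow from Theorem \ref{filter}. Even a memoryless controller can send information to its future self through the plant, as in Witsenhausen's example \cite{witsenhausen}. We show that it cannot do so well enough while staying close to the optimal action.

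\begin{proof}
Choose $H \geq 2$ with $KG^{H-1}L \neq 0$, and let $d_t = u_t - K\xs_t$. For $s \in \{0,H,2H,\ldots\}$ and parameters $\rho \geq 1 \geq \eta > 0$, let $S_s$ be the event that
\begin{enumerate}
\item[(1)] $\|e_t\| \leq \rho$ for $s < t \leq s+H$,
\item[(2)] $\|d_t\| \leq \eta$ for $s < t \leq s+H+1$, and
\item[(3)] $\|F_{s+H} - F_{s,s+H}\| \leq \eta$.
\end{enumerate}
This event is determined by $y_1, \ldots, y_{s+H}$. In this proof the constants $c$ depend only on the control problem.

Condition on $y_1, \ldots, y_s$. This fixes $\xs_{s+1}$ and a function $f$ with $F_{s,s+H} = f(y_{s+H})$. By Fact \ref{innov}, the block $(y_{s+1}, \ldots, y_{s+H})$ has a conditional density bounded by $c$. We can write (\ref{kalman}) in two ways:
$$\xs_{t+1} = (A+BK)\xs_t + Bd_t + Le_t = G\xs_t + Bd_t + Ly_t.$$
On $S_s$, the first form and $y_t = C\xs_t + e_t$ confine the block to a fixed ball of radius $c\rho$. The second form and $u_{s+H+1} = F_{s+H}$ give
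$$\Big\|KG^H\xs_{s+1} + \sum_{j=0}^{H-1}KG^jLy_{s+H-j} - f(y_{s+H})\Big\| \leq c\eta.$$
For each value of $(y_{s+2}, \ldots, y_{s+H})$, this confines $y_{s+1}$ to a slab of width $c\eta$. By Fubini's theorem,
$$\Pr[S_s \mid y_1, \ldots, y_s] \leq c\rho^{Hp-1}\eta.$$
Choose $\rho$ so that condition (1) fails with probability at most $1/4$, and then $\eta$ so that this bound is at most $1/4$. Neither choice depends on the Transformer. By the strong law for bounded martingale differences, almost surely the blocks where $S_s$ occurs have upper density at most $1/4$. The same holds for the blocks where condition (1) fails.

Let $\theta = 1/(2\kappa)$, and let $\Omega$ be the event that $\|x_t\| = O(t^\theta)$. Almost surely on $\Omega$ we have $\max_{t \leq T}\|y_t\| = O(T^\theta)$. By Theorem \ref{forget}, condition (3) then fails in at most $T^{1/2+o(1)}$ blocks before time $T$. Condition (2) must therefore fail on a set of blocks of lower density at least $1/2$. Each $d_t$ appears in this condition for at most two blocks, so almost surely on $\Omega$,
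$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T d_t^\top\Psi d_t \geq \Delta := \frac{\lambda_{\min}(\Psi)\eta^2}{4H}.$$
We may assume that $J < \infty$. Since $Q \succ 0$, the quantity $\E\|x_{T+1}\|^2$ is then bounded along a subsequence. Fact \ref{square} along this subsequence and Fatou's lemma give $J \geq J^\star + \Delta\Pr[\Omega]$. The last claim follows from (\ref{moment}).
\end{proof}

On some plants the excursions cannot be avoided at any cost. An example is
\begin{equation}\label{example}
A = \begin{bmatrix}0&0&2\\2&0&0\\0&2&0\end{bmatrix}, \qquad B = \begin{bmatrix}1\\0\\0\end{bmatrix}, \qquad C = \begin{bmatrix}1&0&0\end{bmatrix},
\end{equation}
which is controllable and observable and satisfies the hypotheses of the next theorem. Determinant obstructions are known for linear memoryless feedback \cite{artstein}, and volume arguments are standard in data-rate theorems \cite{nair}. We need a version which allows nonlinear feedback, noise, and a small amount of memory.

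\begin{theorem}\label{escape}
Suppose that $|\det A| > 1$ and $CA^{-1}B = CA^{-2}B = 0$. For every Transformer controller there is a $\theta > 0$ such that, almost surely,
$$\max_{t \leq T}\|x_t\| > T^\theta \quad \text{for all sufficiently large } T.$$
In particular, no Transformer keeps every $\mathcal M_q$ finite.
\end{theorem}

\begin{proof}
Set $\theta = 1/(2\kappa)$, let $T$ be large, and set $H = \lceil\log^2T\rceil$. For each multiple $s$ of $H$ with $0 \leq s \leq T-H$, let $S_s \in \mathcal G_{s+H}$ be the event that
$$\|x_{s+H}\| \leq T^\theta \qquad \text{and} \qquad \|F_t - F_{s,t}\| \leq 1/H \ \text{ for } s < t \leq s+H.$$
We claim that $\Pr[S_s \mid \mathcal G_s] \leq 1/4$. Condition on $\mathcal G_s$, so that $F_{s,t}$ is a fixed function of $y_t$.

First consider the \emph{masked} controller, which plays $u_{t+1} = F_{s,t}$ for $t > s$. Freeze all disturbances except $w_{s+1}$. Neither $u_{s+1}$ nor $u_{s+2}$ depends on $w_{s+1}$, so $x_{s+3}$ equals $Aw_{s+1}$ plus a constant and has a density bounded by $c$. Since $CA^{-1}B = 0$, we have $y_{t-1} = CA^{-1}(x_t - w_{t-1}) + v_{t-1}$. For $t \geq s+3$ there is thus a fixed continuous function $\varphi_t$ such that
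$$x_{t+1} = A\big(x_t + A^{-1}B\varphi_t(CA^{-1}x_t)\big) + w_t.$$
Since $CA^{-2}B = 0$, the map in parentheses translates each fiber of $CA^{-1}$ within itself. It is therefore a bijection which preserves Lebesgue measure. Each step divides the bound on the density by $|\det A|$, so under the masked controller
$$\Pr\big[\|x_{s+H}\| \leq T^\theta \mid \mathcal G_s\big] \leq cT^{n\theta}|\det A|^{-H} = o(1).$$

Next consider the \emph{hybrid} controller, which for $t > s$ plays $F_t$ if $\|F_t - F_{s,t}\| \leq 1/H$ and plays $F_{s,t}$ otherwise. Given the same history, the next states under the hybrid and masked controllers are Gaussian with covariance $W$, and their means are at most $\|B\|/H$ apart. By the chain rule, the relative entropy between the two laws of the block is at most $c/H$. By Pinsker's inequality, their total variation distance is $o(1)$. Finally, when driven by the same disturbances, the hybrid and true trajectories agree on $S_s$. This proves the claim.

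There are $\lfloor T/H\rfloor$ events $S_s$. By Azuma's inequality, the probability that at least half occur is at most $e^{-cT/H}$. By the Borel--Cantelli lemma, almost surely for all large $T$ fewer than half occur, and also $\max_{t \leq T}\|v_t\| \leq T^\theta$. Suppose that $\max_{t \leq T}\|x_t\| \leq T^\theta$ for such a $T$. By Theorem \ref{forget}, all but $cH^3\Xi_TT^{1/2} = o(T/H)$ of the events occur, which is a contradiction. The last claim follows from (\ref{moment}) with $\theta/2$ in place of $\theta$.
\end{proof}

One might now expect that Transformers cannot reach the LQG cost at all, or cannot achieve finite cost on the plant (\ref{example}). Our last result shows that they can do both. The controller kicks the plant at a sparse set of times. The resulting large observations stay in the context forever and keep the attention sharp, while the kicks are too rare to affect the average cost.

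\begin{theorem}\label{kick}
For every controllable and observable plant and all $\varepsilon \in (0,1)$, $\theta > 0$ and $q \geq 2$, there is a plain Transformer controller with two attention layers and $O(1/\varepsilon)$ heads such that
$$J \leq J^\star + \varepsilon, \qquad \mathcal M_q < \infty, \qquad \|x_t\| = O(t^\theta) \text{ almost surely.}$$
\end{theorem}

\begin{proof}
We first build a linear controller with finite memory. Truncating the LQG controller does not work, because $G$ may be unstable. As in \cite{khargonekar}, we avoid this difficulty by making the controller periodic. Divide time into periods of length $H$. In each period, play zero for $n$ steps and initialize $\xi_t = \bar x_t$ using Fact \ref{deadbeat}. For the rest of the period, play $u_t = K\xi_t$ and update $\xi_{t+1} = G\xi_t + Ly_t$. This controller has the form
\begin{equation}\label{periodic}
u_{t+1} = \sum_{j<k}\Gamma_{k,j}y_{t-j}, \qquad k = t \bmod H.
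\end{equation}
After the first $n$ steps of a period, $(x_t, x_t - \xi_t)$ obeys the same stable linear recursion as in the LQG closed loop, and $x_t - \xi_t$ depends only on the disturbances of that period. A period therefore maps its initial state $x$ to $(A+BK)^{H-n}A^nx + \zeta$, where $\zeta$ is centered, independent of $x$, and has mean square bounded uniformly in $H$. Take $H$ so large that $\|(A+BK)^{H-n}A^n\| \leq 1/2$. Then the second moments of the state are bounded uniformly in time and in $H$, and within each period they converge geometrically to their stationary LQG values. Each period has expected cost at most $HJ^\star + c$, with $c$ independent of $H$. Fix $H = O(1/\varepsilon)$ so that (\ref{periodic}) has cost at most $J^\star + \varepsilon$.

Let $(x_t^\circ,u_t^\circ)$ be the resulting trajectory, which is centered Gaussian with bounded covariances. The controller discards its memory after each period, and the period map is a contraction. By linearity, adding an arbitrary sequence $\delta_t$ to its inputs gives a trajectory with
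\begin{equation}\label{iss}
\|x_t - x_t^\circ\| + \|u_t - u_t^\circ\| \leq c\sum_{i \leq t}2^{-(t-i)/H}\|\delta_i\|.
\end{equation}

We now define the Transformer. Let $\nu \geq 1$ be the least integer with $CA^{\nu-1}B \neq 0$, which exists by controllability and observability. Choose a vector $b$ with $CA^{\nu-1}Bb \neq 0$. Apply Theorem \ref{recall} with $N > \max(8q,4/\theta)$ and $\gamma = \max(1,4/V_{11})$, and let the last MLP block output
\begin{equation}\label{controller}
u_{t+1} = \sum_{k<H}g_{t,k}\sum_{j<k}\Gamma_{k,j}\widetilde y_{t,j} \ + \ g_t^\square\,\mathrm{clip}(2 - z_t\tau_t^2)\,\sigma_t^2\,b.
\end{equation}
The first term always has norm at most $c\sqrt{M_t}$. The second term is the kick. It vanishes unless $z_t \leq 2(t+1)^2$, so its norm is at most $c(t+1)^{4/N}$. Let $\delta_{t+1}$ be the difference between (\ref{controller}) and (\ref{periodic}), both evaluated on the actual observations. By parts (a), (c) and (d) of Theorem \ref{recall},
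\begin{equation}\label{delta}
\|\delta_{t+1}\| \leq ce^{-t} + c(t+1)^{4/N}\,\mathbf 1[t+1 \text{ is a square, or } t \text{ is not sharp}].
\end{equation}

The main step is to show that, for all large $T$,
\begin{equation}\label{sharp}
\Pr[T \text{ is not sharp}] \leq e^{-c\sqrt T}.
\end{equation}
We must prove this without assuming that earlier times were sharp. The measurement noise alone gets the process started. Given the past and $x_t$, the first coordinate of $y_t$ is Gaussian with variance $V_{11}$. Whatever its mean, $a_t \geq 2\lambda_T$ with conditional probability at least $T^{-1/4-o(1)}$. Hence $M_{\lfloor T/2\rfloor} \geq 2\lambda_T$ except with probability at most $e^{-\sqrt T}$.

From this level, each kick is likely to double $M_t$. Let $\mathcal I$ be the set of times $t \in (T/2, T-\nu-1]$ such that $t+1$ is a square. For large $T$ we have $|\mathcal I| \geq c\sqrt T$, and these times are more than $\nu+2$ apart. For $t \in \mathcal I$, define the event that the kick stalls:
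$$S_t = \{2\lambda_T \leq M_{t-1} \leq \mu_T \ \text{ and } \ M_{t+\nu+1} \leq 2M_{t-1}\} \in \mathcal G_{t+\nu+1}.$$
Freeze $x_1$ and all disturbances except $v_t$. This fixes $y_1, \ldots, y_{t-1}$, the states $x_t$ and $x_{t+1}$, and $M := M_{t-1}$. Since $CA^jB = 0$ for $j < \nu-1$, inputs after $u_{t+1}$ do not affect $y_{t+\nu+1}$. Thus
$$y_{t+\nu+1} = y' + CA^{\nu-1}Bu_{t+1}$$
for a frozen vector $y'$. On $S_t$, Theorem \ref{recall}(a) gives $\lambda_T \leq M/2 \leq \sigma_t \leq 1 + 4\mu_T$. For large $T$, the lower bound implies $g_t^\square = 1$ by Theorem \ref{recall}(d). The upper bound implies $z_t \leq cT \leq (t+1)^2$. The kick is therefore exactly $\sigma_t^2b$. Both $y_{t+\nu+1}$ and the first term of (\ref{controller}) have norm at most $c\sqrt M$ on $S_t$, so
$$\|y' + \sigma_t^2\,CA^{\nu-1}Bb\| \leq c\sqrt M.$$
This confines $\sigma_t^2$ to a frozen interval of length $c\sqrt M$. By Theorem \ref{recall}(b) and $\sigma_t \geq M/2$, two values $a, a'$ of $a_t$ compatible with $S_t$ give values of $\sigma_t^2$ at least $M|a-a'|/2$ apart. Hence $a_t = \gamma\|Cx_t + v_t\|^2$ is confined to an interval of length $cM^{-1/2}$. Given the other coordinates of $v_t$, its first coordinate has a bounded density and is confined to a set of measure at most $cM^{-1/4}$. For large $T$ we conclude that
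$$\Pr[S_t \mid \mathcal G_{t-1}] \leq c\lambda_T^{-1/4} \leq 1/4.$$
Now suppose that $M_{\lfloor T/2\rfloor} \geq 2\lambda_T$ and that $T$ is not sharp, so that $M_T \leq \mu_T$. Each $S_t$ which fails then doubles the running maximum, so at most $\log_2\mu_T < |\mathcal I|/2$ of them fail. By Azuma's inequality this has probability at most $e^{-c|\mathcal I|}$. This proves (\ref{sharp}).

By (\ref{delta}), $\|\delta_t\| \leq ct^{4/N}$ on every sample path. Since $\|x_t^\circ\| = O(\sqrt{\log t})$ almost surely, (\ref{iss}) gives $\|x_t\| = O(t^\theta)$. Combining (\ref{iss}), Young's inequality, (\ref{delta}) and (\ref{sharp}), we also get
$$\sum_{t=1}^T\E\big(\|x_t - x_t^\circ\| + \|u_t - u_t^\circ\|\big)^q \leq c\sum_{t=1}^T\E\|\delta_t\|^q \leq cT^{1/2+4q/N} = o(T).$$
Hence $\mathcal M_q < \infty$. Since $q \geq 2$, the Transformer has the same average cost as the periodic controller, which is at most $J^\star + \varepsilon$.
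\end{proof}

The proofs also show how the growth exponent depends on depth. Consider plain Transformers with $\ell$ layers in total, counting ReGLU layers, whose width and number of heads per layer are bounded by a sufficiently large constant. Each ReGLU layer at most doubles the degree of growth, so the proof of Theorem \ref{forget} gives $\kappa = 2^{O(\ell)}$. In the other direction, $z_t = \sigma_t^N$ takes $O(\log N)$ layers by repeated squaring. On the plant (\ref{example}), the infimum of the exponents $\theta$ for which $\|x_t\| = O(t^\theta)$ is achievable is therefore $2^{-\Theta(\ell)}$ as $\ell \to \infty$.

\end{document}
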